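# Width Cannot Replace Chain of Thought: A Nearly Tight Unconditional Lower Bound for Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. showed that a constant-size Transformer can evaluate arithmetic expressions by writing a chain of thought (CoT), whereas a bounded-depth Transformer of polynomial size cannot answer directly unless $\mathsf{TC}^0=\mathsf{NC}^1$. This leaves open how much of the chain a large model can skip. We settle the question, up to a factor $n^{o(1)}$, for Transformers whose tokens carry real numbers. At every constant depth and every polynomial size, evaluating an expression of length $n$ with $n$-bit integer operands takes $n^{1-o(1)}$ generation steps. The bound needs *no complexity assumption*, holds for softmax attention in exact arithmetic, and allows any CoT format. Conversely, a one-layer Transformer of constant size needs only $n$ steps. The lower bound extends to computing one unknown of a linear system and to Dynamic Programming. Its proof shows that a forward pass falls exponentially short in the rank of a matrix of Taylor coefficients, and that each generated number recovers only a polynomial factor.

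## 1 Introduction

Large language models solve mathematical problems far more reliably when they write out intermediate steps [23]. These steps must be generated one after another, while the work of a wider model can be done in parallel. It is therefore natural to try to exchange steps for width.

Feng, Zhang, Gu, Ye, He and Wang [8] analyzed the two ends of this exchange for arithmetic expressions of length $n$. A Transformer of constant size can write a derivation with $O(n^2)$ tokens. Assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, a bounded-depth log-precision Transformer of polynomial size cannot skip the derivation entirely. Two questions remain. Could a model of width $n^{100}$ finish in $\sqrt n$ steps? And can any limit on such models be proved without a conjecture?

For the finite-field version of the task, the second question meets a familiar barrier. That task lies in $\mathsf{NC}^1$, and wide Transformers simulate threshold circuits, so even a one-step lower bound would separate the two classes. However, [8] introduces the finite field as a convenient substitute for ordinary numbers, and its treatment of Dynamic Programming lets tokens carry numerical values. We work with numerical tokens, and there both questions can be answered.

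Our main result is that every constant-depth, polynomial-size Transformer needs $n^{1-o(1)}$ steps to evaluate integer expressions (Theorems 3.1 and 3.2). One layer of constant size achieves $n$ steps (Theorem 3.3), so polynomial width and constant depth together save at most a factor $n^{o(1)}$. We obtain the same lower bound for linear equations (Theorem 3.4) and for a dynamic program with $n$ states (Theorem 4.1).

Earlier unconditional CoT lower bounds for concrete tasks restrict the model, for instance to one layer [3, 18] or to unique hard attention [2]. We know of none that holds for softmax Transformers of every constant depth and every polynomial width. Our proof builds on the algebraic circuit lower bounds of Limaye, Srinivasan and Tavenas [14].

## 2 Preliminary

We use the architecture of [8]. Each of $L$ blocks maps a matrix $\mathbf X$, with one row per position, to $\mathbf X'+\mathrm{GeLU}(\mathbf X'W_1)W_2$, where

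$$\mathbf X'=\mathbf X+\sum_h \mathrm{softmax}\big(\mathbf XW_Q^h(\mathbf XW_K^h)^\top+\mathbf M\big)\,\mathbf XW_V^hW_O^h .$$

Here $\mathbf M$ is the causal mask, $\mathrm{GeLU}(t)=t\Phi(t)$, and $\Phi$ is the Gaussian distribution function. All operations are exact.

**Numerical tokens.** A token is a pair $(\sigma,w)$, consisting of a symbol $\sigma$ from a finite vocabulary and a vector $w\in\mathbb R^r$. At position $i$ it is embedded as $e_\sigma+W_{\rm in}w+p_i$, with arbitrary vectors $e_\sigma$ and $p_i$. Two linear maps act on the last row of the final block. One gives logits whose maximizer is the next symbol, and the other gives the next vector. Generation stops at the symbol `ans`, and the first coordinate of its vector is the answer. This follows the regression setting of [8, Section 4.2], except that intermediate vectors are fed back without rounding.

**Resources.** The *size* of a Transformer is the maximum of its hidden dimension, number of heads, head dimension, feed-forward width and vocabulary size. Its *parameters* include all embeddings and may depend on $n$ arbitrarily. The number of *steps* $T$ counts all generated tokens, so a direct answer has $T=1$. Logarithms are to base 2, and we put

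$$\tau_L(n)=\frac{n}{2^{(\log n)^{1-\delta}}},\qquad \delta=4^{-5L-3}.$$

For each fixed $L$ we have $\tau_L(n)=n^{1-o(1)}$.

## 3 Mathematical Problems Need a Nearly Linear CoT

### 3.1 Problem formulation

**Arithmetic.** An instance of $\mathsf{Arithmetic}_{\mathbb Z}(n,R)$ is an expression built from $+$, $-$, $\times$, brackets, and integers of absolute value below $R$. It ends with an equal sign and has at most $n$ tokens. An operand $a$ is the token $(\texttt{num},(a,0,\dots,0))$, and all other prompt tokens have vector zero.

**Equation.** An instance of $\mathsf{Equation}_{\mathbb Z}(m,R)$ lists the equations of a linear system in at most $m$ unknowns, with integer entries of absolute value below $R$. The system is promised to be unit lower triangular, and only the last unknown is requested. Both conventions make the task easier.

A Transformer *solves* a task if its answer is always at distance less than $1/2$ from the correct integer.

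### 3.2 Theoretical results

We first state the lower bound.

**Theorem 3.1.** *Fix $L$ and $c$, and let $n$ be sufficiently large. Consider a Transformer of depth $L$ and size at most $n^c$ whose parameters are bounded by $2^{n^c}$. If it solves $\mathsf{Arithmetic}_{\mathbb Z}(n,2^n)$ within $T$ steps, then $rT>\tau_L(n)$.*

With longer operands, the bound on the parameters can be dropped.

**Theorem 3.2.** *For all $L$ and $c$ there is a constant $C$ such that, for sufficiently large $n$, the following holds. If a Transformer of depth $L$ and size at most $n^c$, with arbitrary real parameters, solves $\mathsf{Arithmetic}_{\mathbb Z}(n,2^{n^C})$ within $T$ steps, then $rT>\tau_L(n)$.*

**Where is the bottleneck?** A single token can hold the answer, and in Theorem 3.1 the width may exceed the bit length of the whole prompt. Thus the model has ample room to store and move information. The obstruction lies in which polynomials it can form.

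*Proof sketch.* We construct an expression whose value is a polynomial $F(Y,Z)$ of degree $D=n^{1-o(1)}$. Arrange its coefficients in a matrix with rows indexed by monomials in $Y$ and columns by monomials in $Z$. This matrix contains a large identity matrix. Once the generated symbols are fixed, the Transformer's answer is an analytic function of the operands. It cannot oscillate too often, so at some point its degree-$D$ Taylor coefficients are close to those of $F$, and their matrix has at least the same rank (Lemmas C.5 and C.6).

For one forward pass, the rank is too small by a factor of at least $2^{6D}$ (Lemmas C.1 and C.2). Feeding a number back into the model can gain only a factor $(D+1)^4$ in this estimate (Lemma C.3). Hence about $D/\log D$ numbers must be generated. Appendix D.1 assembles the argument. ∎

**How many steps are enough?** A very small model comes within a factor $n^{o(1)}$ of the lower bound.

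**Theorem 3.3.** *For all $n$ and $R\ge2$, there is a Transformer with one layer, two heads, $r=4$ and size bounded by an absolute constant that solves $\mathsf{Arithmetic}_{\mathbb Z}(n,R)$ within $n$ steps. Its parameters are bounded by $R^{O(n^2)}$.*

The hard polynomial can also be encoded in a linear system.

**Theorem 3.4.** *Fix $L$ and $c$, and let $m$ be sufficiently large. If a Transformer of depth $L$, size at most $m^c$ and parameters bounded by $2^{m^c}$ solves $\mathsf{Equation}_{\mathbb Z}(m,2^m)$ within $T$ steps, then $rT>\tau_L(m)$.*

Three features of these results deserve comment. *First*, the hardness does not come from parsing or from rare inputs. The proof uses a single expression shape, and a short chain succeeds on less than a $2^{-n/2}$ fraction of the assignments to its variables. *Second*, the proof uses neither the causal mask nor the rule for choosing symbols. It remains valid if an oracle that knows the answer picks every generated symbol. *Third*, $r$ need not be constant. A model that feeds back its entire hidden state of dimension $d$ still needs $dT\ge n^{1-o(1)}$.

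## 4 Dynamic Programming Needs a Nearly Linear CoT

Theorem 4.7 of [8] solves a dynamic program by generating one token per state. We ask whether a larger model could always omit most of the states.

Consider the forward recurrence for the $(1,1)$ entry of a product $M_1\cdots M_D$ of $\ell\times\ell$ matrices:

$$\mathsf{dp}(t,i,j)=\mathsf{dp}(t,i,j-1)+M_t[j,i]\cdot\mathsf{dp}(t-1,j,\ell).$$

The boundary values are $\mathsf{dp}(t,i,0)=0$ and $\mathsf{dp}(0,j,\ell)=\mathbb I[j=1]$, and the answer is $\mathsf{dp}(D,1,\ell)$. Each of the $D\ell^2$ states reads one input and two earlier states, so the recurrence has the form (5) of [8]. Let $\mathsf{Forward}(n,R)$ be this task with $D\ell^2\le n$. The entries are integers of absolute value below $R$, listed row by row with separators.

**Theorem 4.1.** *Theorem 3.1 also holds for $\mathsf{Forward}(n,2^n)$.*

For this recurrence, one token per state is therefore optimal up to a factor $n^{o(1)}$. The numbers here are longer than those allowed by Assumption 4.2 of [8].

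## 5 Related Work

Following [8], Merrill and Sabharwal [15] and Li et al. [13] related the number of CoT steps to standard complexity classes, and Le, Pavan and Vinodchandran [12] gave a hierarchy for CoT. For concrete tasks, step lower bounds were proved for one-layer models by Peng et al. [18] and Barceló et al. [3], and for unique hard attention by Amiri et al. [2]. Chen, Peng and Wu [5] obtained unconditional bounds for multi-layer decoders by a communication argument, which applies when width and precision are below a small power of the input length. Dooley et al. [6] used Khovanskii's theorem to limit real-valued softmax Transformers in a single forward pass. We count zeros with the same theorem in proving Theorem 3.2.

Transformers have been connected to arithmetic circuits in [7, 20]. Rolnick and Tegmark [19] compared Taylor coefficients to bound the size of shallow smooth networks. Our replacement of activations by rational functions follows Newman [16] and Telgarsky [21].

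The closest technical work is that of Limaye, Srinivasan and Tavenas [14]. Variable sets of unequal sizes, the ratio $\sqrt2$, the word polynomial and the induction on depth all come from that paper. Amireddy et al. [1] showed how to exploit the total imbalance of a product without making it set-multilinear, and Lemma C.1 is in that spirit. What we add is a rank deficit that stays exponential at nearly linear degree, together with a bound on how much feedback can repair it. The identity behind the latter is a triangular case of Good's inversion formula [10]. A related one-variable formula was applied to constant-depth circuits in [4]. A Boolean analogue of our question is the interactive compression game, for which Oliveira and Santhanam [17] proved nearly linear bounds against $\mathsf{AC}^0[p]$.

## 6 Limitations and Future Directions

We have shown that, with numerical tokens, arithmetic takes $n^{1-o(1)}$ steps at every constant depth and polynomial size, and that $n$ steps suffice.

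Several questions remain. First, our theorems do not remove the assumption from the finite-field results of [8], and they do not cover models that use rounding as a computational resource, beyond the choice of symbols. Second, the operands have $n$ bits, and we do not know whether polylogarithmically many bits give the same bound. Third, the factor $n/\tau_L(n)$ is probably not optimal. Finally, Theorem 3.4 concerns one unknown. Whether polynomial-size models need nearly $m^2$ steps for a general system is open.

# Appendix

Appendix A fixes notation and states two classical facts. Appendix B defines the hard instances, and Appendix C proves the technical lemmas. The theorems are proved in Appendices D and E. In the lower bounds, $L$ and $c$ are fixed, $n$ is sufficiently large, and implied constants may depend on $L$ and $c$.

## A Additional Background and Notation

### A.1 Networks and chains

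A *network* of depth $h$ and width $s$ has $h$ levels, each with at most $s$ neurons. A neuron applies its own univariate activation to an affine function of the previous level, where level 0 consists of the inputs. The output is an affine function of level $h$. The network is *analytic* at a point if every activation is real analytic at the argument it receives there.

A *chain* of length $U$ is a list of networks $G_1,\dots,G_U$ defining

$$w_t(x)=G_t\big(x,w_1(x),\dots,w_{t-1}(x)\big).$$

It computes $w_U(x)$. It is analytic at $x$ if each $G_t$ is analytic at its argument.

**Lemma A.1.** *Take a Transformer of depth $L$ and size at most $n^c$. Take a prompt of length at most $n^c$ whose symbols are fixed and whose numbers are affine in $x$. Force the symbols of the next $T$ tokens to be a fixed string, where $rT\le n$. Then the answer is computed by a chain of length $rT$, analytic everywhere, whose networks have depth $5L$ and width $n^{O(1)}$.*

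*Proof.* The embeddings are affine in $x$ and the earlier generated numbers. Identity neurons carry values forward. Each block takes five levels:

1. Squares give the attention scores $s_{ij}$, since $4ab=(a+b)^2-(a-b)^2$.
2. Exponentials give $e^{s_{il}-s_{ij}}$.
3. Reciprocals give the attention weights $1/(1+\sum_{l\le i,\,l\ne j}e^{s_{il}-s_{ij}})$.
4. Squares give the products of weights and values, and hence $\mathbf X'$.
5. GeLU neurons give the feed-forward layer.

List the generated numbers token by token, with the answer last. ∎

### A.2 Two classical facts

Analytic functions $\varphi_1,\dots,\varphi_\rho$ on $\mathbb R$ form a *Pfaffian sequence* of degree $e\ge2$ if each $\varphi_i'$ is a polynomial of degree at most $e$ in $t,\varphi_1,\dots,\varphi_i$.

**Fact A.2** (Khovanskii [11]; see [9, Section 3]). *For $\rho\ge1$, a polynomial of degree at most $e$ in $t,\varphi_1,\dots,\varphi_\rho$ either vanishes on all of $\mathbb R$ or has at most $2^{O(\rho^2+\rho\log e)}$ real zeros.*

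**Fact A.3** (Bernstein; [22, Theorem 8.2], rescaled). *Let $\varphi$ be real on $\mathbb R$, and analytic with $|\varphi|\le C_0$ on the strip $|\operatorname{Im}t|\le1$. For $\kappa\ge1$ and every $m$, some real polynomial of degree at most $m$ is within $2C_0\kappa(1+1/\kappa)^{-m}$ of $\varphi$ on $[-\kappa,\kappa]$.*

## B Formal Definition of the Hard Instances

**Parameters.** Put

$$\gamma=4^{-5L-2},\qquad q=\lfloor(\log n)^\gamma\rfloor,\qquad J=q^{4^{5L+1}}\le(\log n)^{1/4}.$$

Let $u=3J^2$, let $v$ be the integer nearest to $\sqrt2\,u$, and let $k=u+v$. With $g=\lceil \log n/(u\sqrt q)\rceil$, set

$$\alpha=vg,\qquad\beta=ug,\qquad\ell=2^\alpha .$$

Then $\log n/\sqrt q\le\beta\le2\log n/\sqrt q$ and $\beta\le\alpha\le2\beta$. For any fixed polynomial $s=n^{O(1)}$ it follows that

$$q\beta/16\ge\log s,\qquad \beta/(2J)\ge8. \tag{1}$$

Let $\lambda=(2\ell)^{\lceil\log k\rceil}$ and $\Gamma=2^{(\log n)^{1-\gamma/3}}$. Since $\log\lambda=O((\log n)^{1-\gamma/2}\log\log n)$, we have $4\lambda\le\Gamma$. Finally set

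$$N=\lfloor n/\Gamma\rfloor,\qquad A=Nu,\qquad B=Nv,\qquad D=A+B.$$

Thus $A\alpha=B\beta$. Using $k\ell^2\le\lambda$, $k\le9\sqrt{\log n}$ and $\delta=\gamma/4$, we get

$$D\ell^2\le n/4,\qquad D\log n=o(n),\qquad \tau_L(n)\le \frac n{\Gamma^2}<\frac{D}{\log(D+1)}. \tag{2}$$

The *imbalance* of a pair $(a,b)$ of nonnegative integers is $\iota(a,b)=|a\alpha-b\beta|$. Small pairs have large imbalance:

$$\iota(a,b)\ge\frac{\beta}{2j}\qquad\text{if } 1\le j=a+b\le J. \tag{3}$$

Indeed, $|a\sqrt2-b|=|2a^2-b^2|/(a\sqrt2+b)\ge1/(\sqrt2j)$. Since $j^2\le u/3$,

$$|av-bu|\ge \frac{u}{\sqrt2 j}-\frac j2\ge\frac{u}{\sqrt2j}-\frac u{6j}\ge\frac u{2j}.$$

Multiplying by $g$ gives (3).

**The polynomial.** The variable set $X$ is the union of

$$Y=\{y_{i,\xi}: i\le A,\ \xi\in\{0,1\}^\alpha\},\qquad Z=\{z_{j,\xi}:j\le B,\ \xi\in\{0,1\}^\beta\}.$$

Note that $|X|\le D\ell\le n$. Cut a string $\omega\in\{0,1\}^{A\alpha}$ into $A$ consecutive pieces $\xi_i$ of length $\alpha$, and put $y^\omega=\prod_i y_{i,\xi_i}$. Cutting the same string into $B$ pieces of length $\beta$ defines $z^\omega$ in the same way. Our polynomial is a word polynomial in the sense of [14]:

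$$F=\sum_{\omega\in\{0,1\}^{A\alpha}}y^\omega z^\omega .$$

**Lemma B.1.** *$F$ is a product of $D$ matrices of dimensions at most $\ell$ whose entries are variables or zero. It also has an expression of length at most $n$ whose operands are variables or zero.*

*Proof.* Scan $\omega$ with two pointers, one advancing by $\alpha$ and the other by $\beta$. Always advance the pointer that is behind, choosing the first in a tie. The state is the substring between the pointers, so there are at most $\ell$ states at each time. A compatible pair of consecutive states determines the piece just crossed: it is a prefix of the old state, or the old state followed by the new one. Label this transition with the variable for that piece, and label incompatible pairs with zero. Paths with nonzero labels correspond bijectively to strings $\omega$, which proves the first claim.

The pointers meet at every multiple of $u\alpha=v\beta$. Hence $F$ is a product of $N$ scalars, each a product of $k$ matrices. Splitting a matrix product in half recursively gives a formula with at most $\lambda$ leaves for each scalar. With operators, brackets and the equal sign, the total length is at most $4N\lambda\le n$. ∎

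## C Technical Lemmas

### C.1 The rank of a short chain

Let $\Lambda=\mathbb R[[w_1,\dots,w_{U-1}]]$. We regard a power series $f$ in $(x,w)$ as a series in $x$ with coefficients in $\Lambda$. Write $f_{a,b}$ for its component of *bidegree* $(a,b)$, meaning degree $a$ in $Y$ and degree $b$ in $Z$.

For $f\in\Lambda[X]$, let $\operatorname{rk}_\Lambda f$ be the least number of terms in a decomposition $f=\sum_ig_ih_i$ with $g_i\in\Lambda[Y]$ and $h_i\in\Lambda[Z]$. This quantity is subadditive and submultiplicative. Define $\operatorname{rk}f$ likewise over $\mathbb R$. It equals the rank of the coefficient matrix of $f$.

For $f\in\Lambda[X]$ of bidegree $(a,b)$, write $\iota(f)=\iota(a,b)$ and define

$$\mu(f)=\inf\sum_i\prod_j2^{-\iota(f_{ij})/2}.$$

The infimum ranges over finite decompositions $f=\sum_i\prod_jf_{ij}$ into bihomogeneous factors, with every product of bidegree $(a,b)$. In particular $\mu(0)=0$. The definition makes $\mu$ subadditive and submultiplicative, and gives $\mu(f)\le2^{-\iota(f)/2}$. Multiplication by an element of $\Lambda$ does not increase $\mu$.

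**Lemma C.1.** *If $f$ has bidegree $(A,B)$, then $\operatorname{rk}_\Lambda f\le4^D2^{A\alpha}\mu(f)$.*

*Proof.* The generating function for monomials in $Y$ is $(1-t)^{-A2^\alpha}$, which is at most $4^A$ at $t=2^{-\alpha}$. So there are at most $4^A2^{a\alpha}$ monomials of degree $a$ in $Y$. Likewise there are at most $4^B2^{b\beta}$ of degree $b$ in $Z$.

Consider one product $\prod_jf_j$ of bidegree $(A,B)$. Let $P$ collect the factors whose bidegree $(a,b)$ satisfies $a\alpha\ge b\beta$, and let $Q$ collect the others. Write $(a',b')$ and $(a'',b'')$ for the bidegrees of $P$ and $Q$. Since $A\alpha=B\beta$,

$$\sum_j\iota(f_j)=(a'\alpha-b'\beta)+(b''\beta-a''\alpha)=2(A\alpha-a''\alpha-b'\beta).$$

Expand $P$ in monomials of $Z$, and $Q$ in monomials of $Y$. This gives

$$\operatorname{rk}_\Lambda(PQ)\le4^D2^{a''\alpha+b'\beta}=4^D2^{A\alpha}\prod_j2^{-\iota(f_j)/2}.$$

Sum over the products of a decomposition and take the infimum. ∎

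**Lemma C.2.** *Let $f$ be the Taylor series of a network with inputs $(x,w)$, of depth at most $5L+1$ and width $s=n^{O(1)}$, at a point where it is analytic. Then $\mu(f_{a,b})\le2^{-8(a+b)}$ for all $a,b\ge0$.*

*Proof.* Put $\eta_h=q^{-4^h}$ and $\theta_h=\eta_h\beta/2$. By (1), $\theta_h\ge8$ for $h\le5L+1$. We show by induction that at depth $h$,

$$\mu(f_{a,b})\le2^{-\theta_hj},\qquad j=a+b.$$

This is immediate for $j=0$. At depth 0 the only other components have $j=1$, and their imbalance is at least $\beta$.

Now let $f$ have depth $h+1\le 5L+1$, and let $j\ge1$.

*Case 1: $j<1/(2\eta_h^2)$.* Then $j\le J$, so (3) gives $\mu(f_{a,b})\le2^{-\beta/(4j)}$. This suffices because $\beta/(4j)\ge\beta\eta_h^4j\ge\theta_{h+1}j$.

*Case 2: $j\ge1/(2\eta_h^2)$.* A neuron on the last level is $\varphi(p)$, where $p$ is computed at depth $h$. Its series has the form $\sum_ic_i(p-p_{0,0})^i$ with $c_i\in\Lambda$. So its $(a,b)$ component is a $\Lambda$-linear combination of products of components of $p$. There is one product for each sequence of nonzero bidegrees summing to $(a,b)$.

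Such a sequence can be encoded by a word in $\{y,z\}^j$ together with a set of cut points, so there are at most $4^j$ sequences. By induction,

$$\mu(f_{a,b})\le s\,4^j\,2^{-\theta_hj}.$$

We have $\theta_hj/4\ge2j$. By (1), we also have $\theta_hj/4\ge\beta/(16\eta_h)\ge q\beta/16\ge\log s$. Hence $\mu(f_{a,b})\le2^{-\theta_hj/2}\le2^{-\theta_{h+1}j}$. ∎

The next lemma accounts for the feedback.

**Lemma C.3.** *Consider a chain of length $U$ whose networks have depth $5L$ and width $n^{O(1)}$. Let $f$ be the Taylor series of its output at a point where it is analytic. Then*

$$\operatorname{rk}f_{A,B}\le(D+1)^{4U}\,2^{A\alpha-6D}.$$

*In particular, $\operatorname{rk}f_{A,B}\ge2^{A\alpha}$ implies $U\ge D/\log(D+1)$.*

*Proof.* Translate $x$ and each $w_t$ so that all of them vanish at the given point. Then $G_t$ is a series in $x,w_1,\dots,w_{t-1}$ with no constant term. We obtain $f$ from $G_U$ by substituting $w_t=G_t$ for $t=U-1,\dots,1$ in turn.

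Write $\equiv$ for equality up to terms of total degree greater than $D$ in $(x,w)$. These substitutions preserve $\equiv$. With brackets denoting coefficient extraction, every series $\Psi$ satisfies

$$\Psi|_{w_t=G_t}\equiv\sum_{m_t=0}^DG_t^{m_t}\,[w_t^{m_t}]\Psi .$$

Since $G_t$ does not involve $w_t,\dots,w_{U-1}$, multiplication by $G_t$ commutes with coefficient extraction in those variables. Iterating therefore gives

$$f\equiv\sum_{m\in\{0,\dots,D\}^{U-1}}[w^m]\,\Psi_m,\qquad \Psi_m=G_U\prod_{t<U}G_t^{m_t}. \tag{4}$$

Each of the $U$ factors of $\Psi_m$ is computed by a network of depth at most $5L+1$, so Lemma C.2 applies to it. The bidegree $(A,B)$ can be distributed among these factors in at most $(D+1)^{2U}$ ways. Thus $\mu((\Psi_m)_{A,B})\le(D+1)^{2U}2^{-8D}$, and Lemma C.1 gives

$$\operatorname{rk}_\Lambda(\Psi_m)_{A,B}\le(D+1)^{2U}2^{A\alpha-6D}.$$

For $g\in\Lambda[Y]$ and $h\in\Lambda[Z]$, the polynomial

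$$[w^m](gh)=\sum_{m'\le m}[w^{m'}]g\cdot[w^{m-m'}]h$$

has real rank at most $(D+1)^U$. Finally, the sum in (4) has at most $(D+1)^U$ terms. Multiplying the three bounds proves the lemma. ∎

### C.2 From correct answers to Taylor coefficients

Let $f$ be analytic near the box $[0,R]^X$. We say that $f$ has *oscillation at most $K$* if, on every line segment $x+t\nu$ in the box and for every real $c_0$, the equation

$$\frac{d^D}{dt^D}f(x+t\nu)=c_0$$

holds identically or has at most $K$ solutions. To bound the oscillation of a Transformer, we first approximate its activations.

**Lemma C.4.** *Let $\varphi$ be $\Phi$ or the logistic function $1/(1+e^{-t})$. For $M\ge2$ and $0<\eta\le1/2$, some rational function of degree $(\log(M/\eta))^{O(1)}$ with no real pole is within $2\eta$ of $\varphi$ on $[-M,M]$.*

*Proof.* Both functions are bounded and analytic on $|\operatorname{Im}t|\le1$, and satisfy $|\varphi(t)-\mathbb I[t>0]|\le e^{-|t|}$ on $\mathbb R$. Put $\kappa=\lceil\ln(1/\eta)\rceil+1$. Fact A.3 gives a polynomial $P$ of degree $O(\kappa^2)$ within $\eta$ of $\varphi$ on $[-\kappa-1,\kappa+1]$. Since $|P|\le2$ on $[-1,1]$, Chebyshev's growth bound gives $|P|\le M_1:=2(2M)^{\deg P}$ on $[-M,M]$.

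Let $\eta'=\eta/(3+M_1)$, take the least $m$ with $9^{-m}\le\eta'$, and define

$$Q(t)=\prod_{i=0}^{\lceil\log(M+\kappa)\rceil}(2^i+t)^{2m},\qquad \chi(t)=\frac{Q(t)}{Q(t)+Q(-t)}.$$

The denominator is positive, $0\le\chi\le1$, and $\chi(-t)=1-\chi(t)$. For $1\le t\le M+\kappa$, some $2^i$ lies in $[t,2t)$. Hence $Q(-t)/Q(t)\le9^{-m}$ and $\chi(t)\ge1-\eta'$.

Our approximation is

$$\chi(t-\kappa)+\big(1-\chi(t-\kappa)\big)\chi(t+\kappa)P(t).$$

It is a convex combination of $1$, $P(t)$ and $0$. On $[-M,M]$, each of these three values is within $\eta$ of $\varphi(t)$ or has weight at most $\eta'$. The error is thus at most $\eta+\eta'(3+M_1)=2\eta$. ∎

**Lemma C.5.** *Let $f$ be the answer function in Lemma A.1, and suppose that each prompt number is $0$, $\pm1$, a variable or a negated variable.*

1. *For arbitrary parameters and any $R$, the oscillation of $f$ is at most $2^{n^{O(1)}}$.*
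2. *Suppose the parameters are bounded by $2^{n^c}$ and $R=2^n$. Then there is a chain of the same length, depth and width, analytic on the box, whose output is within $1/2$ of $f$ on the box and has oscillation at most $2^{O(T\log n)}$.*

*Proof.* Unroll the $T$ steps into one network of depth $5LT$ and width $s'=n^{O(1)}$, and restrict it to a line with parameter $t$.

(1) Go through the neurons level by level, writing $p$ for a neuron's argument. List $e^p$ for an exponential neuron and $1/p$ for a reciprocal neuron, where $p\ge1$. List $e^{-p^2/2}$ and then $\Phi(p)$ for a GeLU neuron. A neuron on level $h$ is a polynomial of degree at most $2^h$ in $t$ and the listed functions. The derivatives of the listed functions are

$$p'e^p,\qquad -p'(1/p)^2,\qquad -pp'e^{-p^2/2},\qquad p'e^{-p^2/2}/\sqrt{2\pi}.$$

So the list is a Pfaffian sequence of length $n^{O(1)}$ and degree $2^{O(T)}$. The $D$th derivative of the output is a polynomial of degree $D\,2^{O(T)}$ in $t$ and this sequence. Fact A.2 now applies.

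(2) Attention takes convex combinations and $|\mathrm{GeLU}(t)|\le|t|$. Hence each block increases magnitudes by a factor of at most $2^{n^{O(1)}}$, and all hidden states on the box are bounded by some $M=2^{n^{O(1)}}$. On states bounded by $M+1$, the scores, the GeLU arguments and the Lipschitz constant of a block are also at most $2^{n^{O(1)}}$.

Replace each exponential by $E(t)=e^t/(1+\eta e^t)$. A sum $S$ of exponentials becomes a number between $S/(1+\eta S)$ and $S$. The attention weight $1/(1+S)$ therefore changes by at most

$$\frac{\eta S^2}{(1+S)(1+S+\eta S)}\le\eta.$$

The function $E$ is $\eta^{-1}$ times a shifted logistic function. By Lemma C.4, we can replace $E$ and GeLU by rational functions of degree $\Delta=(n\log(1/\eta))^{O(1)}$, with error at most $\eta$ on the ranges above. For small $\eta$, every reciprocal still receives an argument of at least $1/2$.

Each block now incurs error at most $2^{n^{O(1)}}\eta$. Propagating these errors through $LT$ blocks and $T$ feedback steps costs another factor $2^{n^{O(1)}}$. A suitable $\eta=2^{-n^{O(1)}}$ keeps all errors below $1/2$, and then $\Delta=n^{O(1)}$.

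On a segment in the box, every new neuron is a rational function of $t$. Each level multiplies the degree by at most $s'\Delta$, so the output has degree $2^{O(T\log n)}$. Differentiating $D$ times multiplies this by at most $D+1\le n$. The resulting degree bounds the oscillation. ∎

**Lemma C.6.** *Let $f$ have oscillation at most $K$. Suppose $|f-F|\le1$ on a set $\mathcal E\subseteq\{0,\dots,R-1\}^X$ of density greater than*

$$(n+1)^D\,D^2\,2^{\alpha+3}(2K+1)/R. \tag{5}$$

*Then at some point of $\mathcal E$ the Taylor series of $f$ satisfies $\operatorname{rk}f_{A,B}\ge2^{A\alpha}$.*

*Proof.* Put $\varepsilon=2^{-A\alpha-D-1}$ and $h=2^{\alpha+3}$. Let $e_x$ be the homogeneous degree-$D$ part of the Taylor series of $f-F$ at $x$. A *direction* is a nonzero vector $\nu\in\{0,1\}^X$ with at most $D$ ones. There are at most $(n+1)^D$ directions. Call $x\in\mathcal E$ *bad* for $\nu$ if $|e_x(\nu)|>\varepsilon$.

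Fix a line $x+t\nu$ through a grid point, and let $\psi(t)=(f-F)(x+t\nu)$. Its bad points lie in the set $\{|\psi^{(D)}|/D!>\varepsilon\}$, which consists of at most $2K+1$ intervals within the box.

Suppose one interval contains more than $Dh$ points of $\mathcal E$. Choose $D+1$ of them whose parameters differ pairwise by at least $h$. Since $|\psi|\le1$ at these points, their divided difference has absolute value at most

$$(D+1)h^{-D}\le(2/h)^D\le\varepsilon.$$

But it equals $\psi^{(D)}(t)/D!$ for some $t$ in the interval, a contradiction. So each line has at most $(2K+1)Dh$ bad points.

The first grid point on a line has a zero coordinate in the support of $\nu$. Hence at most $DR^{|X|-1}$ lines in direction $\nu$ meet the grid. By (5), some $x\in\mathcal E$ is bad for no direction.

For $I\subseteq X$ with $|I|=D$, the coefficient of $\prod_{i\in I}x_i$ in $e_x$ equals

$$\sum_{S\subseteq I}(-1)^{D-|S|}e_x(\mathbf 1_S),$$

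so it has absolute value at most $2^D\varepsilon$. Since $F$ is homogeneous of degree $D$, its own degree-$D$ Taylor part is $F$. The coefficients of the monomials $y^\omega z^{\omega'}$ in $f_{A,B}$ therefore form an identity matrix of order $2^{A\alpha}$ plus a matrix with absolute row sums at most $2^{A\alpha+D}\varepsilon=1/2$. This matrix is invertible. ∎

## D Arithmetic Formula

### D.1 Proof of Theorems 3.1 and 3.2

We prove a statement that covers all three tasks.

**Proposition D.1.** *Take a prompt of length at most $n^c$ with fixed symbols, each of whose numbers is $0$, $\pm1$, a variable of $X$ or a negated variable. Take a Transformer of depth $L$ and size at most $n^c$, and assume one of the following:*

- *its parameters are bounded by $2^{n^c}$, and $R=2^n$;*
- *$R=2^{n^C}$ for a sufficiently large integer $C=C(L,c)$.*

*If $rT\le\tau_L(n)$, then the Transformer answers within $1/2$ of $F(x)$ in at most $T$ steps for less than a $2^{-n/2}$ fraction of $x\in\{0,\dots,R-1\}^X$.*

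*Proof.* Suppose otherwise. By (2), $T\log n=o(n)$, so there are at most $(n^c+1)^T=2^{o(n)}$ strings of generated symbols. One of them accompanies a correct answer on a set $\mathcal E$ of density at least $2^{-n/2-o(n)}$. Force this string for every real $x$. Lemma A.1 gives a chain of length $U\le rT$ whose output $f$ is within $1/2$ of $F$ on $\mathcal E$.

In the first case, replace this chain by the one from Lemma C.5(2). Then $|f-F|\le1$ on $\mathcal E$, and the oscillation is at most $K=2^{o(n)}$. In the second case, Lemma C.5(1) gives $K=2^{n^{O(1)}}$ independently of $R$, and we choose $C$ so that $K/R\le2^{-n}$.

In both cases $D\log n=o(n)$ makes (5) at most $2^{-n+o(n)}$. Lemma C.6 supplies a point at which $\operatorname{rk}f_{A,B}\ge2^{A\alpha}$. By Lemma C.3 and (2),

$$rT\ge U\ge \frac D{\log(D+1)}>\tau_L(n),$$

a contradiction. ∎

Theorems 3.1 and 3.2 follow by taking the expression from Lemma B.1 as the prompt. ∎

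### D.2 Proof of Theorem 3.3

We implement the usual stack evaluation, with the stack stored as pointers into the chain.

**CoT format.** Let the prompt have length $n'\le n$. After reading $i$ prompt tokens, the state $(S,P,\pi,i)$ is stored at position $n'+i$. Within the innermost open bracket, or the whole expression if there is none, $S$ is the sum of the completed terms and $P$ is the signed product of the factors read in the current term. The pointer $\pi$ is the position of the state held when that bracket was opened.

The initial state $(0,1,1,0)$ is supplied by the embedding of the equal sign. Let $(S',P',\pi')$ be the registers at position $\pi$, and let $j_0$ be the current position. A step increments $i$ and makes the following update.

| Prompt token $i+1$ | New $(S,P,\pi)$ |
|---|---|
| number $a$ | $(S,\ Pa,\ \pi)$ |
| $\times$ | $(S,\ P,\ \pi)$ |
| $\pm$ | $(S+P,\ \pm1,\ \pi)$ |
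| left bracket | $(0,\ 1,\ j_0)$ |
| right bracket | $(S',\ P'(S+P),\ \pi')$ |
| $=$ | $(S+P,\ 1,\ \pi)$ |

The first five rules preserve the meaning of the state, and the last puts the value of the expression in the first coordinate. The generated symbol is `ans` for the last rule and `step` otherwise. There are $n'$ steps in total.

**Attention.** The embedding at position $j$ contains the one-hot symbol, the four registers, the numbers $1,j,j^2$, and a constant number of blank coordinates. As in the COPY construction of [8], a head with target $p$ gives position $j$ the score $\zeta(2pj-j^2)$. If $p$ is within $1/4$ of a position, that position beats every other by at least $\zeta/2$. The two heads have targets $i+1$ and $\pi$, and they copy the symbol and registers found there into blank coordinates. The logit of `ans` is the indicator of the equal sign copied by the first head. The logit of `step` is $1/2$, and all other logits are zero.

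**Feed-forward layer.** Each new register is a fixed polynomial of degree at most three in the available coordinates. Using the constant coordinate, it is a linear combination of $O(1)$ cubes of linear forms. For $\sigma=\mathrm{GeLU}$, we have $\sigma'''(1)\ne0$ and $\sigma^{(4)}$ is bounded. Hence

$$\sum_{l=0}^3(-1)^{3-l}\binom3l\sigma(1+lht)=\sigma'''(1)h^3t^3+O(h^4t^4).$$

So $O(1)$ neurons compute the update to error $\eta$ on inputs of magnitude $O(M)$, with weights polynomial in $M/\eta$. They write it into blank coordinates, which form the output vector.

**Error analysis.** All exact quantities are bounded by $M=R^{O(n)}$. Take $\zeta=O(\log(nM/\eta))$ so that each copy has error at most $\eta$. Let $\epsilon_i$ be the largest register error after $i$ steps. While $\epsilon_i\le1/4$, we have $\epsilon_{i+1}\le O(M^2)(\epsilon_i+\eta)$. A suitable $\eta=M^{-O(n)}$ therefore keeps every error below $1/4$. All parameters are then bounded by $R^{O(n^2)}$. ∎

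## E Linear Equations and Dynamic Programming

### E.1 Proof of Theorem 3.4

Take $n=m$, and write $F=M_1\cdots M_D$ as in Lemma B.1. Consider the system

$$\xi_{0,1}=1,\qquad \xi_{t,i}-\sum_jM_t[j,i]\,\xi_{t-1,j}=0\quad(1\le t\le D),$$

with one unknown $\xi_{t,i}$ for each column of $M_t$. It is unit lower triangular and has at most $1+D\ell\le m$ unknowns by (2). Its last unknown is $\xi_{D,1}=F$. The prompt has length $O(m^2)$, so Proposition D.1 applies after increasing $c$ to at least 3. ∎

### E.2 Proof of Theorem 4.1

Pad the matrices from Lemma B.1 with zeros to size $\ell\times\ell$. Since $D\ell^2\le n$, every assignment in $\{0,\dots,2^n-1\}^X$ gives an instance of $\mathsf{Forward}(n,2^n)$ with answer $F$. The prompt has length $O(n)$, so Proposition D.1 applies after increasing $c$ to at least 2. ∎
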